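# One Hierarchy for All Symmetric Center-Based Clustering Objectives, at a Tight log log N Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical clustering stores many flat clusterings, its tree consistent partitions, so the choice among them can be postponed. We determine the cost of postponing the choice of objective. For $N$ points in any metric space, we build one tree in polynomial time with the following property. For every clustering with $k$ centers, the tree has a consistent partition with $O(k\log\log(4N/k))$ clusters whose point-to-center distances are within a constant factor under every monotone symmetric norm. This overhead is optimal. It is $\Omega(\log\log N)$ even on the real line and even for the $\ell_p$ norms with $p\in[1,2]$. It rises to $\Omega(\log N)$ if the tree is read through a fixed sequence of cuts, or if the tree must approximate $k$-means with at most $k$ clusters for every $k$. For the DP-Means objective with exponent $p$, the best ratio that one tree can guarantee for all $p\in[1,2]$ and all penalties is $\Theta(\log\log N)$. The same tree can also be made a constant-factor approximation for ordinary DP-Means at every penalty. No separation assumption is used.

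## 1 Introduction

Hierarchical clustering is often a first step toward flat clustering. The tree is built once, and a flat clustering is later assembled from its nodes. Such a clustering is called a *tree consistent partition* [10]. A tree can have exponentially many of them, and different users can select different ones.

Monath et al. [17] turned this practice into an approximation question. Their Sub-Cluster Component algorithm (SCC) merges clusters in rounds with geometrically increasing thresholds. On separated data, they show that its tree contains a 2-approximation of the DP-Means objective [11], for a penalty $\lambda$ tied to the separation. In their experiments one tree does well across a wide range of $\lambda$. They suggest that this is because the tree is built without reference to $\lambda$ and offers many alternative partitions.

The penalty is only one of the things that may be unknown when the tree is built. One user wants $k$-means, another $k$-median, another $k$-center, and another a loss that ignores outliers. These objectives disagree about which merges are cheap. Existing constant-factor hierarchies are built for one fixed objective [5, 14, 18]. The known flat solutions that serve all norms at once use $O(k\log N)$ centers [7, 9, 12].

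In this paper we ask how many extra clusters are needed if *one tree* must serve all of these objectives. The answer is a factor of $\Theta(\log\log N)$.

**Theoretical Contributions (§3)**

- We give an algorithm whose tree matches the distance distribution of every $k$-center solution up to constants, using $O(k\log\log(4N/k))$ clusters (Theorem 1). For any $q$ losses named in advance, the same tree needs only $O(k\log 2q)$ clusters.
- We prove a matching lower bound on the line. For large enough $\alpha$ and $N/k\ge\alpha^{O(1)}$, an $\alpha$-approximation in every monotone symmetric norm takes $\Theta(k\log\log_\alpha(N/k))$ clusters in the worst case (Theorem 2).
- For DP-Means with exponents in $[1,2]$, the optimal ratio of a single tree is $\Theta(\log\log N)$. For $q\ge2$ prescribed exponents and large $N$, it is $\Theta(\log q)$ in the worst case (Corollary 1, Theorem 3).
- Trees read through nested cuts, and trees with the classical per-level guarantee for $k$-means, need exponentially larger overhead (Theorem 4).

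The results are theoretical. We have not optimized the constants, which are large.

## 2 Merge-and-Rehang Algorithm

We first fix notation and then describe the algorithm.

### 2.1 Definitions

A dataset $X$ consists of $N$ points in a metric space with distance $d$. Points may coincide. A *site* is a location occupied by data points, and $X_y$ is the set of points at site $y$. Logarithms without a base are binary.

**Definition 1 [Clustering].** A clustering $\Pi$ is a partition of $X$ into nonempty clusters, together with a center in the ambient space for each cluster. We write $|\Pi|$ for the number of clusters and $\delta_\Pi(x)$ for the distance from $x$ to the center of its cluster. We also write
$$\mathrm{tail}_\Pi(r)=|\{x:\delta_\Pi(x)>r\}|.$$

**Definition 2 [Hierarchical clustering].** A hierarchical clustering, or tree, $\mathcal T$ is a family of nonempty subsets of $X$ that contains $X$ and all singletons, and in which any two sets are nested or disjoint. A clustering is *tree consistent* if all of its clusters belong to $\mathcal T$.

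A *loss* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. A norm on $\mathbb R^N$ is *monotone symmetric* if it is invariant under permutations of the coordinates and nondecreasing in their absolute values. Examples are the $\ell_p$ norms and the *top-$t$ norm*, the sum of the $t$ largest absolute values. One comparison controls all of these objectives.

**Definition 3 [Matching].** For $a,b\ge1$, a clustering $\Pi'$ *$(a,b)$-matches* $\Pi$ if $\mathrm{tail}_{\Pi'}(ar)\le b\cdot\mathrm{tail}_\Pi(r)$ for all $r\ge0$.

**Proposition 1.** *If $\Pi'$ $(a,b)$-matches $\Pi$, then $\|\delta_{\Pi'}\|\le ab\,\|\delta_\Pi\|$ for every monotone symmetric norm. Moreover, for every loss $\varphi$,*
$$\sum_x\varphi(\delta_{\Pi'}(x)/a)\le b\sum_x\varphi(\delta_\Pi(x)).$$

The proof is in §A.1. Matching also covers outliers. If $\Pi$ has radius $r$ after discarding $z$ points, then $\Pi'$ has radius at most $ar$ after discarding at most $bz$ points.

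### 2.2 Proposed Approach

The algorithm takes a number $B\ge2$ and a list of $q\ge1$ losses that are to receive special treatment. The default is $B=2$ with the single loss $r^2$. There are two phases.

**Merging.** Like SCC, this phase runs in rounds with geometric thresholds. Let $\tau_0$ be half the smallest positive distance in $X$, and let $\tau_i=16^i\tau_0$. (A dataset with one site is trivial.) The partition $\mathbb S^{(0)}$ consists of the sets $X_y$, and $y$ is the *representative* of $X_y$.

In round $i\ge1$, consider the representatives of $\mathbb S^{(i-1)}$. The *disk* $D(y)$ of a representative $y$ is the union of the clusters whose representatives lie within $\tau_i$ of $y$. The *rank* of $y$ is $\lfloor\log|D(y)|\rfloor$. We go through the ranks from highest to lowest and do the following.

1. Among the unassigned representatives of the current rank, choose a maximal set with pairwise distances greater than $3\tau_i$. These are *leaders*, and each is assigned to itself.
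2. Assign every other unassigned representative within $3\tau_i$ of a new leader to one such leader.

Clusters assigned to the same leader are merged, and the leader represents their union. This gives $\mathbb S^{(i)}$. Once a single cluster remains, later rounds change nothing.

**Rehanging.** The tree of rounds is not the output. We cut it into pieces and reconnect them.

The *anchor* of $X_y$ is $y$. The anchor of a cluster of $\mathbb S^{(i)}$ is the anchor of its largest constituent from $\mathbb S^{(i-1)}$, with ties broken arbitrarily. Let $V_z$ be the largest cluster anchored at site $z$, and let $w(z)=|V_z|$.

Unless $V_z=X$, there is a round $\ell(z)$ in which $V_z$ is merged into a cluster with a different anchor. We call that anchor the *parent* $\pi(z)$. This defines a rooted *site tree*. By induction on the rounds,
$$V_y=X_y\ \sqcup\bigsqcup_{z:\,\pi(z)=y}V_z. \tag{1}$$

For each site $y$, we arrange its children as follows.

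- Group the children into *classes* by the value of $\lfloor\log_B w(z)\rfloor$. List each class in nonincreasing order of $\ell(z)$. Let $g(y)\le1+\log_Bw(y)$ be the number of classes.
- For each listed loss $\varphi$, give child $z$ the value $v_\varphi(z)=w(z)\,\varphi(\tau_{\ell(z)}/192)$. The *$\varphi$-order* sorts the classes by nonincreasing maximum value.
- Number the classes $Q_1,\dots,Q_{g(y)}$ by taking turns among the $q$ orders and skipping repeats. The $j$-th class of any $\varphi$-order then has number at most $qj$.

For a class $Q=(z_1,\dots,z_n)$, define the *list nodes* $R(Q,j)$. For $1\le a\le g(y)$, define the *heap nodes* $F(y,a)$. They are given by
$$R(Q,j)=V_{z_j}\sqcup R(Q,j+1),\qquad F(y,a)=R(Q_a,1)\sqcup F(y,2a)\sqcup F(y,2a+1), \tag{2}$$
where sets with out-of-range indices are empty. By (1), $V_y=X_y\sqcup F(y,1)$.

The output $\mathcal T$ consists of all singletons and all nonempty sets $X_y$, $V_y$, $R(Q,j)$ and $F(y,a)$. It is a hierarchical clustering with $O(N)$ nodes.

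> **Algorithm 1: Merge-and-Rehang**
>
> **Input:** dataset $X$, base $B$, losses $\varphi_1,\dots,\varphi_q$.
> 1. For $i=1,2,\dots$, form $\mathbb S^{(i)}$ at threshold $\tau_i$, until one cluster remains.
> 2. Compute the anchors and the site tree.
> 3. At each site, form, sort and number the classes of children.
> 4. Return the tree $\mathcal T$ defined by (2).

## 3 Analysis

We first show that $\mathcal T$ competes with every flat clustering and that its overhead is optimal. We then turn to DP-Means, to the usual ways of using a hierarchy, and to running time.

### 3.1 Matching Every Flat Clustering

**Theorem 1.** *Let $\mathcal T$ be the output of Algorithm 1 on any dataset in a metric space, and let $\Pi$ be any clustering with $k$ clusters.*

*(a) There is a tree consistent clustering with $O\big(k\log(2+\log_B(N/k))\big)$ clusters that $(1344,\,9B)$-matches $\Pi$.*

*(b) For each listed loss $\varphi$, there is a tree consistent clustering $\Pi'$ with $O(k\log 2q)$ clusters and*
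$$\sum_x\varphi(\delta_{\Pi'}(x)/1344)\le18B\sum_x\varphi(\delta_\Pi(x)).$$

*The hidden constants are absolute, and all centers are sites.*

With $B=2$, part (a) uses $O(k\log\log(4N/k))$ clusters. Several clusters may share a center. If centers must belong to their clusters, moving each center to the nearest member at most doubles every distance.

The proof is in §A.2. Informally, each piece $V_z$ attached to a site has a size and a distance scale, and the objective decides which pieces deserve their own center. Among pieces of similar size, every symmetric objective can afford to take the farthest first, so a single list serves them all. Objectives can only disagree about which size class matters. There are $O(\log N)$ classes, and the heap reaches any one of them in $O(\log\log N)$ splits.

No tree does better.

**Theorem 2.** *Let $k\ge2$, $\alpha\ge1$, $W=\lceil96\alpha\rceil$ and $L=\lfloor\frac12\log_W(N/k)\rfloor\ge4$. There is a dataset of $N$ points on the line with the following property. For every tree, there are a top-$t$ norm and a clustering $\Pi$ with at most $k$ clusters such that every tree consistent $\Pi'$ with $\|\delta_{\Pi'}\|\le\alpha\|\delta_\Pi\|$ has*
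$$|\Pi'|\ge\frac k{12}\log\frac L2 .$$

The proof is in §A.4. For $\alpha\ge24192$, take $B=\alpha/12096$ in Theorem 1(a). By Proposition 1, this gives an $\alpha$-approximation in every monotone symmetric norm. So whenever $L\ge4$, the upper and lower bounds agree at $\Theta(k\log\log_\alpha(N/k))$.

### 3.2 Relation to Nonparametric Clustering

Nonparametric objectives charge for each cluster, so extra clusters simply enter the approximation ratio.

**Definition 4 [DP-Means with exponent $p$].** For $\lambda>0$, let
$$DP_p(\Pi,\lambda)=\sum_x\delta_\Pi(x)^p+\lambda|\Pi|.$$
The case $p=2$ is DP-Means [11], and $p=1$ is uniform facility location. The *ratio* of a tree at $(p,\lambda)$ is the least cost of a tree consistent clustering divided by the least cost of any clustering.

**Corollary 1.** *Let $N\ge4$ and $B=2$. The tree $\mathcal T$ has ratio $O(\log\log N)$ for all $p\in[1,2]$ and all $\lambda$. If $r^p$ is one of the $q$ listed losses, with $p\in[1,2]$, then the ratio is $O(\log2q)$ for all $\lambda$. In particular, the default tree has constant ratio for DP-Means at every $\lambda$.*

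*Proof.* Apply Theorem 1 and Proposition 1 to any $\Pi$. The distance term grows by a factor of at most $36\cdot1344^2$. The penalty term grows by the overhead in clusters. □

Both bounds are optimal.

**Theorem 3.** *Let $q\ge1$ and $W\ge2$ be integers, and let $N\ge W^{3q^2}$. There is a dataset of $N$ points on the line such that, for every tree, some $p\in\{1+j/q:1\le j\le q\}$ has the following properties.*

*(a) Every tree consistent clustering with fewer than $\log(q+1)$ clusters has $\sum_x\delta(x)^p$ at least $W/128$ times that of some clustering with two clusters.*

*(b) If $W\ge32\log(q+1)$, then for some $\lambda$ the ratio at $(p,\lambda)$ is at least $\frac16\log(q+1)$.*

The proof is in §A.5. For large $N$ we may take $q=\lfloor(\log N)^{1/3}\rfloor$ and $W=32q$. Part (b) then gives a ratio of at least $\frac1{18}\log\log N$. Part (a) shows that an overhead of $\Omega(\log\log N)$ is needed for any constant-factor approximation of all $\ell_p$ norms with $p\in[1,2]$.

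### 3.3 Hierarchical Clustering Analysis

A hierarchy is often read through a nested sequence of partitions, such as the rounds of SCC or the levels of a dendrogram. Its quality is usually measured by comparing its $k$ clusters with the best $k$ clusters [5, 14]. Either convention rules out the guarantee of Theorem 1.

**Theorem 4.** *Let $\alpha\ge1$.*

*(a) Let $L=\lfloor\frac12\log_{\lceil96\alpha\rceil}(N/2)\rfloor\ge4$. There is a dataset of $N$ points on the line with the following property. For every nested sequence of partitions, there is a top-$t$ norm in which no member with fewer than $L$ clusters is within a factor $\alpha$ of the best two-cluster clustering, whatever centers it uses.*

*(b) Let $L=\lfloor\frac13\log_{\lceil128\alpha\rceil}(N/2)\rfloor\ge2$. There is a dataset of $N$ points on the line with the following property. Suppose that, for every $k$, a tree has a consistent clustering with at most $k$ clusters and $k$-means cost at most $\alpha$ times the optimum. Then it needs more than $L$ clusters to come within a factor $\alpha$ of the optimal 2-median cost.*

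The proof is in §A.6. For constant $\alpha$, both overheads are $\Omega(\log N)$. Thus it is essential to use arbitrary tree consistent partitions and to allow some slack in the number of clusters. These are exactly the freedoms that the DP-Means formulation of [17] provides.

### 3.4 Time Analysis

**Worst case.** Let $\Delta$ be the ratio of the largest to the smallest positive distance, and suppose that distances and losses can be evaluated in constant time. There are $O(\log2\Delta)$ rounds, and each takes $O(N^2)$ time. Rehanging takes $O(qN\log N)$ time.

**Parallel merging.** A round has $O(\log N)$ ranks, and each rank needs one maximal independent set. Luby's algorithm [15] finds it in $O(\log N)$ expected steps of communication between neighbors. Merging therefore takes $O(\log2\Delta\cdot\log^2N)$ such steps in expectation. We do not claim subquadratic work.

**Selecting a partition.** Given a loss and a penalty, bottom-up pruning [4] finds the best tree consistent clustering with centers at sites in $O(N^2)$ time. For other objectives, the proof of Theorem 1 converts any flat solution into a tree consistent one in polynomial time.

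## 4 Related Work

Per-level guarantees for hierarchies were studied by Dasgupta and Long [5] for $k$-center. Plaxton [18] and Lin et al. [14] obtained them for $k$-median and $k$-means, and Arutyunova and Röglin [1] determined the best constants for radius and diameter. A constant ratio for DP-Means alone already follows from [14, 18]. Theorem 4(b) shows that those trees cannot in general serve a second objective cheaply. Lattanzi et al. [13] study hierarchical $k$-center with outliers.

The closest work on trees is that of Draganov et al. [6]. They solve center-based objectives exactly in a given ultrametric. Each objective produces its own new hierarchy, and the resulting clusters need not be nodes of the input tree. Our question is what happens when the nodes are fixed before the objective is known.

For a fixed monotone symmetric norm, Chakrabarty and Swamy [2] give a constant-factor approximation. One flat solution for all such norms was obtained with $O(k\log N)$ centers by Kumar and Kleinberg [12], and improved by Goel and Meyerson [7] and by Gupta, Moondra and Singh [9]. Golovin et al. [8] study the same question for all $\ell_p$ norms. Gupta et al. also study *portfolios*, which are small sets of solutions containing a good one for each objective. Our tree is a portfolio for all $k$ at once, stored in $O(N)$ nodes. Datasets with geometrically varying masses and distances are the usual obstacle in this literature, and our lower bounds use them too.

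Several ingredients of the algorithm are borrowed. The geometric rounds come from [17]. Choosing dense disks first, and charging lost points to other disks, follows Charikar et al. [3] and Mettu and Plaxton [16]. Anchors are the heavy path decomposition of Sleator and Tarjan [19]. The rehanging by size classes, its analysis, and the matching lower bounds for tree consistent partitions are, to our knowledge, new.

## 5 Conclusion

One tree can be built before the number of clusters, the penalty, the norm or the loss is known. The price is a constant factor in quality and a factor of $\Theta(\log\log N)$ in the number of clusters. It remains open whether the same guarantee can be obtained with small constants and near-linear work on high-dimensional data.

## References

[1] A. Arutyunova and H. Röglin. The price of hierarchical clustering. arXiv:2205.01417, 2022.

[2] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. *STOC*, 2019.

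[3] M. Charikar, S. Khuller, D. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. *SODA*, 2001.

[4] P. Chou, T. Lookabaugh, and R. Gray. Optimal pruning with applications to tree-structured source coding and modeling. *IEEE Trans. Inf. Theory*, 1989.

[5] S. Dasgupta and P. Long. Performance guarantees for hierarchical clustering. *JCSS*, 2005.

[6] A. Draganov, P. Weber, R. Jørgensen, A. Beer, C. Plant, and I. Assent. Ultrametric cluster hierarchies: I want 'em all! *NeurIPS*, 2025.

[7] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 2006.

[8] D. Golovin, A. Gupta, A. Kumar, and K. Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. *FSTTCS*, 2008.

[9] S. Gupta, J. Moondra, and M. Singh. Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.

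[10] K. Heller and Z. Ghahramani. Bayesian hierarchical clustering. *ICML*, 2005.

[11] B. Kulis and M. Jordan. Revisiting k-means: New algorithms via Bayesian nonparametrics. *ICML*, 2012.

[12] A. Kumar and J. Kleinberg. Fairness measures for resource allocation. *FOCS*, 2000.

[13] S. Lattanzi, S. Leonardi, V. Mirrokni, and I. Razenshteyn. Robust hierarchical k-center clustering. *ITCS*, 2015.

[14] G. Lin, C. Nagarajan, R. Rajaraman, and D. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.*, 2010.

[15] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.*, 1986.

[16] R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.

[17] N. Monath, A. Dubey, G. Guruganesh, M. Zaheer, et al. Scalable hierarchical agglomerative clustering. *KDD*, 2021. arXiv:2010.11821.

[18] C. G. Plaxton. Approximation algorithms for hierarchical location problems. *JCSS*, 2006.

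[19] D. Sleator and R. Tarjan. A data structure for dynamic trees. *JCSS*, 1983.

---

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

The top-$t$ norm of $\delta_\Pi$ equals $\int_0^\infty\min\{t,\mathrm{tail}_\Pi(r)\}\,dr$. Substituting $ar$ for $r$ in the integral for $\Pi'$ shows that every top-$t$ norm grows by a factor of at most $ab$. We now use the classical majorization theorem (see [9, Lemma 2]): if $u,v\ge0$ and every top-$t$ norm of $u$ is at most that of $v$, then $\|u\|\le\|v\|$ for every monotone symmetric norm. This gives the first claim.

For the second, write $\sum_x\varphi(\delta(x))=\int_0^\infty|\{x:\varphi(\delta(x))>s\}|\,ds$. Each set $\{r:\varphi(r)>s\}$ is empty, an open ray, or a closed ray $[r_0,\infty)$ with $r_0>0$. Definition 3 compares the counts for open rays. Letting $r$ increase to $r_0$ gives the same comparison for closed rays. Integrating over $s$ finishes the proof. □

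### A.2 Proof of Theorem 1

We first replace the centers of $\Pi$ by a set of marked sites that is good in every round (Lemma 1). We then turn the marks into a small subtree of the site tree (Lemma 2), and thin this subtree (Lemma 3) until it is cheap to expose in $\mathcal T$ (Lemma 4).

Round $i$ has the following properties.

- **(M1)** Leaders are more than $3\tau_i$ apart, so their disks are disjoint.
- **(M2)** If $z$ is assigned to $y$, then $d(z,y)\le3\tau_i$ and $|D(z)|\le2|D(y)|$. Indeed, all higher ranks are exhausted before the rank of $y$ is processed.
- **(M3)** Every point is within $3(\tau_1+\dots+\tau_i)\le\frac{16}5\tau_i$ of its representative in $\mathbb S^{(i)}$. So these clusters have diameter at most $7\tau_i$.

For a set $Z$ of sites, let $\mathrm{unc}_i(Z)$ be the total size of the clusters of $\mathbb S^{(i)}$ that contain no site of $Z$.

**Lemma 1.** *For every nonempty set $S$ of at most $k$ sites, there is a set $Z\supseteq S$ of at most $9k$ sites such that, for all $i\ge0$,*
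$$\mathrm{unc}_i(Z)\le3\,|\{x:d(x,S)>\tau_i/6\}|.$$

*Proof.* Start with $Z=S$. This settles $i=0$, since every positive distance exceeds $\tau_0$.

Let $S_0=S$, and let $S_i$ be a maximal subset of $S_{i-1}$ with pairwise distances greater than $\tau_i/8$. Every site of $S$ is within $(\tau_1+\dots+\tau_i)/8\le\frac2{15}\tau_i$ of $S_i$.

Fix $i\ge1$ and write $\tau=\tau_i$. For $s\in S_i$, let the *ball* $b(s)$ be the union of the clusters of $\mathbb S^{(i-1)}$ whose representatives lie within $\tau/2$ of $s$. By (M3), every point is within $\tau/5$ of its representative in $\mathbb S^{(i-1)}$. In particular, $X_s\subseteq b(s)$.

Let $E$ be the set of points that lie in no ball. Since $\frac16+\frac2{15}+\frac15=\frac12$, every $x\in E$ has $d(x,S)>\tau/6$. It therefore suffices to arrange that $\mathrm{unc}_i(Z)\le3|E|$.

Say that a leader *receives from* $b(s)$ if some cluster inside $b(s)$ is assigned to it. Call a leader *outlying* if its disk is contained in $E$. We use two facts.

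1. A leader whose disk meets $b(s)$ is within $1.5\tau$ of $s$. By (M1), there is at most one such leader.
2. A leader $y$ that receives from $b(s)$ is within $3.5\tau$ of $s$, and $|b(s)|\le2|D(y)|$. This follows from (M2), because $b(s)\subseteq D(z)$ for every representative $z$ in $b(s)$.

Call $s\in S_i$ *crowded* if another site of $S_i$ is within $7\tau$ of it, and *isolated* otherwise. A leader within $3.5\tau$ of an isolated site neither receives from any other ball nor has a disk meeting one.

*Isolated sites.* If only one leader receives from $b(s)$, then $b(s)$ lies in the new cluster containing $s\in Z$. Otherwise, by fact 1, some receiving leader $y$ has a disk that misses $b(s)$. This leader is outlying, and $|b(s)|\le2|D(y)|$. We charge $b(s)$ to $D(y)$.

*Crowded sites.* Suppose there are $h_i$ of them. To *mark* a leader is to add one site of its new cluster to $Z$. Mark every leader whose disk meets a crowded ball; there are at most $h_i$ of these. Every other leader that receives from a crowded ball is outlying. Among those, mark the $h_i$ with the largest disks, or all of them if there are fewer.

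Suppose an unmarked leader $y$ receives from a crowded ball $b(s)$. Then $h_i$ outlying leaders were marked, and each has a disk of size at least $|D(y)|\ge|b(s)|/2$. There are at most $h_i$ such balls, so we can charge them to distinct marked outlying disks.

All charged disks are distinct, disjoint and contained in $E$. Each is charged at most twice its size. Hence $\mathrm{unc}_i(Z)\le|E|+2|E|$.

*Counting marks.* Sites of $S_{i+2}$ are more than $32\tau_i$ apart. So each crowded site that survives to $S_{i+2}$ has a neighbor within $7\tau_i$ in $S_i\setminus S_{i+2}$, and no two survivors share such a neighbor. Therefore $h_i\le2|S_i\setminus S_{i+2}|$. Each site lies in at most two of these differences, so $\sum_ih_i\le4k$. It follows that $|Z|\le k+2\sum_ih_i\le9k$. □

For a non-root site $z$, let $H_z$ be the cluster of $\mathbb S^{(\ell(z)-1)}$ anchored at $\pi(z)$. The definition of anchors, together with (M3), gives the following.

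- **(S1)** $H_z\subseteq V_{\pi(z)}\setminus V_z$ and $|H_z|\ge w(z)$. In particular, $w(\pi(z))\ge2w(z)$.
- **(S2)** For $i<\ell(z)$, both $V_z$ and $H_z$ are unions of clusters of $\mathbb S^{(i)}$.
- **(S3)** Every point of $V_z$ is within $7\tau_{\ell(z)}$ of $\pi(z)$.

Call a set $A$ of sites *closed* if it contains the root and the parent of each non-root member. Its *frontier* is $\partial A=\{z\notin A:\pi(z)\in A\}$. By (1), the sets $X_y$ for $y\in A$ and $V_z$ for $z\in\partial A$ partition $X$. Define
$$U_i(A)=\sum_{z\in\partial A,\ \ell(z)>i}w(z).$$

**Lemma 2.** *For every nonempty set $Z$ of sites, there is a closed set $A$ with $|A|\le2|Z|$ and $U_i(A)\le2\,\mathrm{unc}_i(Z)$ for all $i\ge0$.*

*Proof.* Let $A_0$ consist of $Z$ and all its ancestors. Call $y\in A_0$ *idle* if $y\notin Z$ and $y$ has exactly one child in $A_0$. Obtain $A$ from $A_0$ by deleting all proper descendants of idle sites.

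No idle member of $A$ is an ancestor of another, and each has a deleted descendant in $Z$. So the idle members of $A$ and the members of $A\cap Z$ together number at most $|Z|$. Every other member has at least two children in $A_0$. All leaves of $A_0$ are in $Z$, so there are fewer than $|Z|$ such members. Thus $|A|\le2|Z|$.

Now let $z\in\partial A$ with $\ell(z)>i$. There are two cases.

- If $z\notin A_0$, then $V_z$ contains no site of $Z$. These sets are disjoint. By (S2), they contribute at most $\mathrm{unc}_i(Z)$ to $U_i(A)$.
- If $z\in A_0$, then $\pi(z)$ is idle and $z$ is its only child in $A_0$. So $H_z$ contains no site of $Z$. These sets $H_z$ are disjoint, since their anchors are distinct idle members of $A$. By (S1) and (S2), these sites $z$ also contribute at most $\mathrm{unc}_i(Z)$. □

For a closed set $A$ and a class $Q$, let $P_A(Q)$ be the last position in the list $Q$ that holds a member of $A$, or $0$ if there is none.

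**Lemma 3.** *Every closed set $A$ has a closed subset $A'$ with $\sum_QP_{A'}(Q)\le2|A|$ and $U_i(A')\le(1+B)\,U_i(A)$ for all $i\ge0$.*

*Proof.* Consider a class $Q$ with $u=|A\cap Q|\ge1$. Call a member of $A\cap Q$ *late* if its position exceeds $2u$. If there is a late member, then at least $u$ of the first $2u$ positions hold sites outside $A$. These sites are in $\partial A$.

We can therefore assign to the late members $z$ distinct sites $z'\in\partial A$ that come earlier in the same class. They satisfy $\ell(z')\ge\ell(z)$ and $w(z)\le Bw(z')$.

Obtain $A'$ by deleting all late sites and their descendants. Every site of $\partial A'$ is late or belongs to $\partial A$, which gives the bound on $U_i$. Also $P_{A'}(Q)\le2|A\cap Q|$ for every class. □

Call $F(y,a)$ *active* for $A$ if it contains $V_z$ for some child $z\in A$ of $y$. Define $\delta^A(x)=0$ if $x\in X_y$ with $y\in A$, and $\delta^A(x)=7\tau_{\ell(z)}$ if $x\in V_z$ with $z\in\partial A$.

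**Lemma 4.** *Let $A$ be closed.*

*(i) There is a tree consistent clustering $\Pi'$, with centers at sites, such that $\delta_{\Pi'}\le\delta^A$ pointwise and*
$$|\Pi'|\le1+|A|+\sum_QP_A(Q)+2\cdot\#\{\text{active heap nodes}\}.$$

*(ii) Suppose at most $u$ classes of $y$ meet $A$, and all of them have numbers at most $m$, where $u,m\ge1$. Then $y$ has at most $u\,(3+\log(1+m/u))$ active heap nodes.*

*Proof.* (i) Start with the single cluster $X$ and split from the top down. Split $V_y$ into $X_y$ and $F(y,1)$ whenever $y\in A$. Using (2), split every active heap node and every list node $R(Q,j)$ with $j\le P_A(Q)$. Splitting a heap node adds at most two clusters, and any other split adds at most one. This gives the count.

Each resulting cluster is either a set $X_y$ with $y\in A$, or a union of sets $V_z$ over children $z\in\partial A$ of a single site $y\in A$. Give it the center $y$ and apply (S3).

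(ii) The active nodes are the ancestors, in a binary heap, of at most $u$ positions in $\{1,\dots,m\}$. At depth $e$ there are at most $\min\{2^e,u\}$ of them, and there are none if $2^e>m$. The depths with $2^e\le u$ contribute at most $2u$ in total. There are at most $1+\log(1+m/u)$ other depths, and each contributes at most $u$. □

**Proof of part (a).** Replace each center of $\Pi$ by its nearest site, and call the resulting set $S$. Then $d(x,S)\le2\delta_\Pi(x)$ for every $x$. Put $K=18k$. Lemmas 1–3 give a closed set $A'$ with
$$|A'|\le K,\qquad\sum_QP_{A'}(Q)\le2K,\qquad U_i(A')\le9B\cdot\mathrm{tail}_\Pi(\tau_i/12)\quad(i\ge0). \tag{3}$$
Here we used $6(1+B)\le9B$.

*Distances.* Given $r\ge0$, let $i\ge0$ be least with $\tau_i/12\ge r$. A point with $\delta^{A'}(x)>1344r$ lies in some $V_z$ with $z\in\partial A'$ and $\tau_{\ell(z)}>192r$. If $i\ge1$, then $\tau_i<192r$, so $\ell(z)>i$. If $i=0$, then $\ell(z)>i$ holds trivially. Hence
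$$|\{x:\delta^{A'}(x)>1344r\}|\le U_i(A')\le9B\cdot\mathrm{tail}_\Pi(r). \tag{4}$$
So the clustering of Lemma 4(i) $(1344,9B)$-matches $\Pi$.

*Number of clusters.* Let $G=\sum_{y\in A'}g(y)$. By (S1), sites whose weights lie in a common interval $[M,2M)$ have disjoint sets $V_y$, so there are at most $N/M$ of them. Summing over doubling intervals, at most $2N/M$ sites have weight at least $M$. Thus the $j$-th largest weight is at most $2N/j$. Since $k\le N$ and $B\ge2$,
$$G\le\sum_{j=1}^K\Big(1+\log_B\frac Nk+\log\frac{2K}j\Big)\le K\Big(4+\log_B\frac Nk\Big).$$

Let $u(y)$ be the number of children of $y$ in $A'$, so that $\sum_yu(y)\le K$. Apply Lemma 4(ii) with $m=g(y)$. Then use the concavity of the logarithm and the fact that $u\log(1+G/u)$ increases with $u$. The number of active heap nodes is at most
$$\sum_{y:\,u(y)\ge1}u(y)\Big(3+\log\Big(1+\frac{g(y)}{u(y)}\Big)\Big)\le3K+K\log\Big(1+\frac GK\Big).$$
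By Lemma 4(i) and (3), the number of clusters is at most
$$1+9K+2K\log\big(5+\log_B(N/k)\big).$$
This proves (a).

**Proof of part (b).** For a closed set $A$, define
$$\mathrm{cost}(A)=\sum_{z\in\partial A}v_\varphi(z)=\sum_x\varphi\big(\delta^A(x)/1344\big).$$
By (4) and the second argument of §A.1, $\mathrm{cost}(A')\le9B\sum_x\varphi(\delta_\Pi(x))$.

We thin $A'$ once more. Call a child $z\in A'$ of $y$ *late* if its class is not among the first $2u(y)$ classes in the $\varphi$-order at $y$. If $y$ has a late child, then at least $u(y)$ of those first classes contain no member of $A'$. The most valuable member of each such class lies in $\partial A'$. Its value is at least that of every late child of $y$.

Hence the late sites have total value at most $\mathrm{cost}(A')$. Deleting them and their descendants leaves a closed set $A''$ with $\mathrm{cost}(A'')\le2\,\mathrm{cost}(A')$.

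At most $u(y)$ classes of $y$ meet $A''$, and their numbers are at most $2q\,u(y)$. By Lemma 4(ii), there are at most $K(3+\log(1+2q))$ active heap nodes in total. The first two bounds in (3) still hold for $A''$. Lemma 4(i) now gives a clustering with at most $1+9K+2K\log(1+2q)$ clusters and the required cost. □

### A.3 A Counting Lemma for the Lower Bounds

A *gadget* consists of groups $Y_0,\dots,Y_L$ on the line. Group $Y_0$ lies at $r_0=0$. For $j\ge1$, group $Y_j$ has $m_j$ points at position $r_j>0$. We require $r_{j+1}\ge4r_j$ and $m_{j+1}\le m_j/2$ for $1\le j<L$.

A clustering of a gadget *resolves* an index $j\ge1$ if fewer than $m_j/2$ points are at distance at least $r_j/4$ from their centers. Trees and partitions are allowed to split groups.

**Lemma 5.** *(i) Suppose that for each $j$ in a set $J$, a clustering $\Pi_j$ resolves $j$. Then these clusterings together contain at least $|J|$ distinct clusters.*

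*(ii) For any tree on a gadget and any integer $s\ge0$, at most $2^s-1$ indices are resolved by tree consistent clusterings with at most $s$ clusters.*

*Proof.* (i) Let $\mathcal F_j$ be the set of clusters of $\Pi_j$ whose centers are at distance less than $r_j/4$ from $r_j$. These clusters contain more than $m_j/2$ points of $Y_j$.

Let $i\in J$ with $i>j$. Any point of $Y_j$ in a cluster of $\mathcal F_i$ is at distance at least $r_i/2$ from its center in $\Pi_i$. So there are fewer than $m_i/2$ such points.

Since $\sum_{i>j}m_i/2<m_j/2$, some cluster of $\mathcal F_j$ belongs to no $\mathcal F_i$ with $i>j$. These clusters are distinct for distinct $j$.

(ii) Add nodes to make the tree binary. This preserves every tree consistent partition. A partition that uses a node of depth $e$ has at least $e+1$ clusters. So partitions with at most $s$ clusters use only the nodes of depth less than $s$, and there are at most $2^s-1$ of these. Now apply (i). □

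### A.4 Proof of Theorem 2

Take $n=\lfloor k/2\rfloor\ge k/3$ translated copies of the gadget with
$$r_j=W^j,\qquad m_j=W^{2(L-j)}\qquad(1\le j\le L).$$
Separate the copies by gaps larger than $Nr_L$. In each copy, the groups $Y_1,\dots,Y_L$ have fewer than $W^{2L}\le N/k$ points. Put the remaining points in the groups $Y_0$, with at least one in each.

Let $\Pi_j$ use two clusters in each copy: $Y_j$ with center $r_j$, and the rest with center $0$. Use the top-$t$ norm with $t=nm_j$. Then
$$\|\delta_{\Pi_j}\|\le nm_jr_{j-1}+n\sum_{i>j}m_ir_i\le\frac{3nm_jr_j}W .$$

Suppose $\|\delta_{\Pi'}\|\le\alpha\|\delta_{\Pi_j}\|$, so that $\|\delta_{\Pi'}\|\le nm_jr_j/32$. This has two consequences. First, no cluster of $\Pi'$ meets two copies. Second, at most $nm_j/8$ points have $\delta_{\Pi'}\ge r_j/4$. Hence $\Pi'$ resolves $j$ in all but at most $n/4$ copies.

Now fix a tree and restrict it to each copy. Let $s=\lfloor\log(L/2)\rfloor$. Call $j$ *cheap* in a copy if the restricted tree resolves $j$ with at most $s$ clusters. By Lemma 5(ii), fewer than $L/2$ indices are cheap in each copy. So some $j$ is cheap in fewer than $n/2$ copies.

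For this $j$, any tree consistent $\Pi'$ as above uses at least $s+1$ clusters in each of at least $n/4$ copies. Therefore
$$|\Pi'|\ge\frac n4(s+1)\ge\frac k{12}\log\frac L2 .\qquad\square$$

### A.5 Proof of Theorem 3

Use one gadget with $L=q$ and
$$r_j=W^{2qj},\qquad m_j=W^{3q^2-2qj-j^2}\qquad(1\le j\le q).$$
These groups have fewer than $W^{3q^2}$ points. Put the remaining points in $Y_0$.

By Lemma 5(ii), every tree has an index $j$ that it cannot resolve with fewer than $\log(q+1)$ clusters. Set $p=1+j/q$ and $\Lambda=m_jr_j^p$. For $1\le i\le q$,
$$m_ir_i^p=W^{3q^2+j^2-(i-j)^2}=\Lambda\,W^{-(i-j)^2}.$$
So the clustering with $Y_j$ centered at $r_j$, and everything else centered at $0$, has $\sum_x\delta(x)^p\le4\Lambda/W$.

A clustering that does not resolve $j$ has
$$\sum_x\delta(x)^p\ge\frac{m_j}2\Big(\frac{r_j}4\Big)^p\ge\frac\Lambda{32}.$$
This proves (a).

For (b), take $\lambda=\Lambda/W$. The two-cluster solution costs at most $6\lambda$. A tree consistent clustering either fails to resolve $j$ and costs at least $W\lambda/32$, or has at least $\log(q+1)$ clusters. In both cases it costs at least $\lambda\log(q+1)$. □

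### A.6 Proof of Theorem 4

**(a)** Use the dataset of §A.4 with $k=2$, which is a single gadget. Suppose that, for every $j$, some member of the sequence with fewer than $L$ clusters is within a factor $\alpha$ of the optimum in the top-$m_j$ norm. As in §A.4, that member resolves $j$.

The finest of these members refines all the others. By inheriting centers from them, it can resolve every $j$. Lemma 5(i) then shows that it has at least $L$ clusters, a contradiction.

**(b)** Let $W=\lceil128\alpha\rceil$, and use one gadget with $r_j=W^{2j}$ and $m_j=W^{3(L-j)}$. The remaining points, at least $W^{3L}$ of them, form $Y_0$. Note that
$$m_jr_j^2=W^{3L+j},\qquad m_jr_j=W^{3L-j}.$$

Fix $j$ with $2\le j\le L$, and let $k=L-j+2$. Centers at $0,r_j,\dots,r_L$ give $k$-means cost at most $2W^{3L+j-1}$. So the tree has a consistent clustering with at most $k$ clusters and cost at most $2\alpha W^{3L+j-1}$. For each $i\ge j$, the number of points of this clustering with $\delta\ge r_i/4$ is at most
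$$\frac{32\alpha W^{3L+j-1}}{W^{4i}}\le\frac{m_i}4 .$$

Hence for each $i\ge j$, some center is at distance less than $r_i/4$ from $r_i$. These $k-1$ centers are distinct. Their clusters contain at most $m_j/4$ points of $Y_0\cup\dots\cup Y_{j-1}$ in total. All other points of that union lie in the one remaining cluster, which we call $C_j$.

The center of $C_j$ is within $r_j/4$ of $0$, since $C_j$ contains more than $m_j/4$ points of $Y_0$. Therefore $C_j$ contains at most $m_j/4$ points of $Y_j$.

Put $C_{L+1}=X$. Each $C_j$ contains a majority of $Y_0$, so these tree nodes are nested. Moreover, $C_{j+1}$ contains more than $m_j/4$ points of $Y_j$, while $C_j$ does not. Thus
$$C_2\subsetneq C_3\subsetneq\dots\subsetneq C_{L+1}.$$

Consider a tree consistent partition in which no cluster contains $C_2$. It has at least two clusters inside $C_2$, and at least one inside each difference $C_{j+1}\setminus C_j$. So it has at least $L+1$ clusters.

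Consequently, every tree consistent partition with at most $L$ clusters has a cluster containing $C_2$. That cluster has at least $m_1/2$ points at each of $0$ and $r_1$, so its sum of distances is at least $m_1r_1/2$. On the other hand, centers at $0$ and $r_1$ give 2-median cost at most $2m_1r_1/W$. The ratio is at least $W/4>\alpha$. □
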